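\documentclass[10pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\sU}{\mathscr U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Existence of Weakly Overtaking Optimal Controls\\ for Linear Quadratic Problems Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constant coefficient system $\dot X=AX+Bu$ with running cost rate $|X|^2+|u|^2$ is considered on $[0,\infty)$, with no control constraints and no stabilizability assumption. We ask what the set of initial states admitting a weakly overtaking optimal control can look like. For locally square integrable controls this set is always analytic, and for an explicit system with nine states and three inputs it is not Borel. For one fixed pair of integer matrices with two inputs, its integer points form a $\Sigma^1_1$-complete set. Thus existence is undecidable, and at some integer initial states weakly overtaking optimal controls exist but none is computable. For another fixed integer pair, with a single input, existence is $\Pi^0_2$-hard both for locally square integrable and for square integrable controls.
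\end{abstract}

{\bf Keywords.} linear quadratic problem, weakly overtaking optimal control, undecidability, analytic set.

\medskip

{\bf AMS 2020 Mathematics Subject Classification.} 49J15, 49N10, 03D35, 03E15

\section{Introduction}

When the cost over an infinite horizon diverges, controls can still be ranked by their costs on long finite intervals. This idea is due to von Weizs\"acker \cite{W}. Its weak form, which only asks that no competitor stay ahead by a fixed margin, goes back to Brock \cite{Br}; see \cite{CHL} for the general theory and \cite{Ha,Kh,Be} for optimality conditions. Linear quadratic (LQ, for short) tracking under the overtaking criterion was studied by Artstein--Leizarowitz \cite{AL}, Leizarowitz \cite{Le} and Tan--Rugh \cite{TR}; see also \cite{BA} for bounded signals generated by an uncontrolled linear system. Huang--Yong--Zhou \cite{HYZ} treated LQ problems without stabilizability. They proved existence when the controllable and uncontrollable parts decouple, characterized (weakly) overtaking optimal controls by a variational inequality, and found several sufficient conditions for non-existence. We are interested in whether the gap between such existence and non-existence conditions can be closed.

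It is enough to look at the simplest problems of this type, those of the form in \cite[Example 2.2]{HYZ}. The state equation is
\begin{equation}\label{state}
\dot X(t)=AX(t)+Bu(t),\quad t\ge0,\qquad X(0)=x,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and the cost up to time $T$ is
\[
J_T(x;u)=\int_0^T\big(|X(t)|^2+|u(t)|^2\big)dt .
\]
Let $\sU$ be either $\sU_{loc}=L^2_{loc}([0,\infty);\R^m)$ or $\sU_0=L^2(0,\infty;\R^m)$.

\medskip

{\bf Problem (LQ).} Given $x\in\R^n$, find $\bar u\in\sU$ such that
\[
\liminf_{T\to\infty}\big[J_T(x;\bar u)-J_T(x;u)\big]\le0,\qquad\forall u\in\sU .
\]

Such a $\bar u$ is called {\it weakly overtaking optimal} at $x$ over $\sU$. The set of $x$ at which one exists is called the {\it solvability set}. It is denoted by $\cS$ if $\sU=\sU_{loc}$ and by $\cS_0$ if $\sU=\sU_0$.

If $[A,B]$ is stabilizable, the algebraic Riccati equation gives $\cS=\cS_0=\R^n$. In general, the initial states from which the total cost can be made finite form a subspace that is found by linear algebra. It is therefore natural to ask what kind of set $\cS$ is, and whether some spectral or Riccati type test decides membership in it. Our answers are as follows.

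\medskip

(i) The set $\cS$ is always analytic. For an explicit integer pair $[A,B]$ with $n=9$ and $m=3$ it is complete analytic, hence not Borel (Theorem \ref{T1}).

\medskip

(ii) There is a fixed integer pair with $m=1$ for which $\cS\cap\Z^n$ and $\cS_0\cap\Z^n$ are $\Pi^0_2$-hard (Theorem \ref{T2}). So no algorithm lists the solvable integer initial states, and none lists the unsolvable ones.

\medskip

(iii) There is a fixed integer pair with $m=2$ for which $\cS\cap\Z^n$ is $\Sigma^1_1$-complete (Theorem \ref{T3}). This is the highest complexity possible for an integer pair.

\medskip

Let us explain the ideas. Every candidate control is an extremal, and it is optimal if the competitor cannot gain from the costate at some sequence of horizons tending to infinity. The initial costate is free, so existence takes the form ``for some real $c$, an event occurs infinitely often''. As in Harel's recurrence problems \cite{Har}, such a statement can say that a tree has an infinite branch. This gives (i). For (ii) and (iii) we use underactuation. With a single input, the competitor has to solve a linear differential inequality with time-varying coefficients, and we arrange that the obstruction is a prescribed oscillatory integral. This integral tests a Diophantine equation. The encoding of such equations by trigonometric functions of one variable comes from Richardson \cite{Ri}, and Laczkovich \cite{La} showed how to dispense with the constant $\pi$ in it.

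The closest decidability results that we know concern other questions. Deciding whether a solution of a linear differential equation has infinitely many zeros would require a breakthrough in Diophantine approximation \cite{COW}. For linear systems with constrained inputs, reachability is undecidable for certain non-convex control sets and is at least as hard as Skolem type problems for convex ones \cite{F,DP}. Stability of constrained linear model predictive control is undecidable \cite{Lo}. In Problem (LQ) there are no constraints, and every $J_T$ is a strictly convex quadratic functional.

Section 2 contains the upper bounds and some standard tools. The non-Borel example is in Section 3. Section 4 constructs the differential inequality, Section 5 proves undecidability, and Section 6 concludes.

\section{Preliminary Results}

We write $\N=\{0,1,\dots\}$, and $\|a\|$ for the distance from $a\in\R$ to $\Z$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. Throughout,
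\[
t_k=k\pi,\qquad I_k=[t_k-\tfrac\pi2,\,t_k+\tfrac\pi2],\qquad r(t)=\cos(\sqrt3\,t),\qquad r_k=r(t_k).
\]
We follow \cite{Ke} for descriptive set theory and \cite{Ro} for computability. An analytic set is a projection of a Borel subset of a product of Polish spaces. A set of integer vectors is $\Sigma^1_1$ if it is defined by one existential quantifier over integer sequences followed by an arithmetical condition. For such sets, hardness refers to computable many-one reductions. A $\Sigma^1_1$-complete set is not arithmetical, and neither a $\Pi^0_2$-hard set nor its complement is recursively enumerable (r.e.).

\begin{proposition}\label{upper}
The set $\cS$ is analytic. If $A,B$ are integer matrices, then $\cS\cap\Z^n$ is $\Sigma^1_1$.
\end{proposition}

\begin{proof}
Let $\mathcal D$ be the countable set of compactly supported step functions with rational values and rational jump times. We claim that $\bar u$ fails to be weakly overtaking optimal over $\sU_{loc}$ if and only if, with $N,M$ ranging over positive integers,
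\begin{equation}\label{arith}
\exists N\ \ \forall M\ge N\ \ \exists w\in\mathcal D:\qquad\max_{N\le T\le M}\big[J_T(x;w)-J_T(x;\bar u)\big]<-\frac1N .
\end{equation}
If $\bar u$ fails, there are $u$ and $N$ with $J_T(x;u)-J_T(x;\bar u)\le-2/N$ for all $T\ge N$, and we approximate $u$ in $L^2(0,M)$. Conversely, let $w_M$ be given by \eqref{arith}. Then $\int_0^T|w_M|^2dt\le J_T(x;\bar u)$ for $N\le T\le M$, so a subsequence converges weakly in every $L^2(0,T)$ to some $u\in\sU_{loc}$. By weak lower semicontinuity, $J_T(x;u)\le J_T(x;\bar u)-1/N$ for all $T\ge N$. This proves the claim.

The maximum in \eqref{arith} is continuous in $(x,\bar u)$. So the optimal pairs form a Borel subset of the Polish space $\R^n\times\sU_{loc}$, and $\cS$ is its projection. Next, code $\bar u$ by a sequence $w_j\in\mathcal D$ converging to it with $\int_0^j|w_{j+1}-w_j|^2dt\le4^{-j}$. For integer data the maximum in \eqref{arith} is computable from $x,N,M,w$ and this code. Hence \eqref{arith} is arithmetical, which gives the second assertion.
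\end{proof}

All our systems will have $X=(Y,Z)$ and
\begin{equation}\label{split}
\dot Y=A_0Y+A_1Z+B_0u,\qquad\dot Z=A_2Z,\qquad[A_0,B_0]\text{ controllable}.
\end{equation}
The term $|Z|^2$ cancels in every difference of costs. We call $\bar u$ an {\it extremal} with {\it costate} $p$ if, along its trajectory,
\begin{equation}\label{adj}
\dot p=-A_0^\top p-Y,\qquad\bar u=-B_0^\top p .
\end{equation}
For a given $x$, each value of $p(0)$ yields one extremal. The difference of the pairs $(Y,p)$ of two extremals solves the homogeneous linear system with matrix
\begin{equation}\label{Ham}
\mathcal H=\begin{pmatrix}A_0&-B_0B_0^\top\\-I&-A_0^\top\end{pmatrix}.
\end{equation}
Parts (i) and (ii) below are the usual maximum principle \cite{Ha} and the usual sufficiency calculation.

\begin{lemma}\label{basic}
{\rm(i)} A weakly overtaking optimal control over $\sU_{loc}$ or $\sU_0$ is an extremal.

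{\rm(ii)} Let $\bar u$ be an extremal with costate $p$. If $v\in\sU_{loc}$ and $\dot\xi=A_0\xi+B_0v$, $\xi(0)=0$, then
\begin{equation}\label{diff}
J_T(x;\bar u+v)-J_T(x;\bar u)=E_T-2\ip{p(T)}{\xi(T)},\qquad E_T=\int_0^T(|\xi|^2+|v|^2)dt .
\end{equation}

{\rm(iii)} Let $\bar u$ be an extremal with costate $p$. Suppose that $\dot\xi=A_0\xi+B_0v$ on a half-line, with $\xi,v$ square integrable and $\liminf_{t\to\infty}\ip{p(t)}{\xi(t)}>0$. Then $\bar u$ is not weakly overtaking optimal over either class.
\end{lemma}

\begin{proof}
If $p$ solves the first equation in \eqref{adj} and $\xi,v$ are as in (ii), then
\begin{equation}\label{parts}
\ip{p(T)}{\xi(T)}=\int_0^T\big(\ip{B_0^\top p}{v}-\ip{Y}{\xi}\big)dt .
\end{equation}
Expanding the squares now gives (ii).

For (i), fix $T>0$. If $v=0$ after time $T$ and $\xi(T)=0$, the cost difference is constant after $T$, so it is nonnegative. Thus the functional $v\mapsto\int_0^T(\ip Y\xi+\ip{\bar u}v)dt$ vanishes whenever $\xi(T)=0$, and it equals $-\ip{p_T}{\xi(T)}$ for some vector $p_T$. Solve the first equation in \eqref{adj} with $p(T)=p_T$. Then \eqref{parts} gives $\bar u=-B_0^\top p$ on $[0,T]$. By controllability, $p$ does not depend on $T$.

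For (iii), use controllability to extend $(\xi,v)$ to $[0,\infty)$ with $\xi(0)=0$, shortening the half-line if necessary. Apply \eqref{diff} to $\varepsilon v$. For small $\varepsilon>0$ the right-hand side has a negative upper limit.
\end{proof}

We also need a standard quantitative form of Kronecker's theorem.

\begin{lemma}\label{Kron}
Let $\omega_1,\dots,\omega_l$ be square roots of distinct primes. There is $D_0\ge1$ such that, for all $\beta\in\R^l$ and $\varepsilon\in(0,\frac12]$, every closed interval of length $\varepsilon^{-D_0}$ in $[0,\infty)$ contains an integer $k$ with
\[
\operatorname{dist}(\omega_jt_k-\beta_j,\,2\pi\Z)\le\varepsilon,\qquad1\le j\le l .
\]
\end{lemma}

\begin{proof}
Let $0\ne h\in\Z^l$ and let $h_0$ be the integer nearest to $\ip h\omega/2$. Then $\ip h\omega-2h_0$ is a nonzero algebraic integer with at most $2^l$ conjugates, each of size $O(|h|)$. Hence $\|\ip h\omega/2\|\ge c|h|^{-2^l}$. By the Erd\H os--Tur\'an--Koksma inequality \cite[Chapter 2]{KN}, the discrepancy modulo $1$ of any $K$ consecutive terms of $(k\omega/2)_k$ is $O(H^{-1}+H^{l+2^l}K^{-1})$ for every integer $H\ge1$. So it is $O(K^{-\delta})$ for some $\delta>0$. If $D_0$ is large and $K\ge\varepsilon^{-D_0}-1$, this is less than $(\varepsilon/2\pi)^l$, and the target set contains a box of that volume.
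\end{proof}

A {\it tree} is a nonempty set $\cT$ of finite sequences of natural numbers that is closed under taking initial segments. It is {\it ill-founded} if it has an infinite branch. The ill-founded trees form a complete analytic subset of the space of trees \cite[Theorem 27.1]{Ke}. Also, there is a uniformly computable sequence of trees $\cT_i$ such that $\{i:\cT_i\text{ is ill-founded}\}$ is $\Sigma^1_1$-complete \cite[Chapter 16]{Ro}.

A {\it scheme} on $\cT$ assigns a nonempty compact interval $K_\sigma$ to each $\sigma\in\cT$, in such a way that the intervals of the children of $\sigma$ are pairwise disjoint subsets of $K_\sigma$. The intervals along a branch have a common point. The nodes whose intervals contain a given point form a chain, so
\begin{equation}\label{scheme}
\text{if some point lies in infinitely many $K_\sigma$, then $\cT$ is ill-founded.}
\end{equation}

\section{A Non-Borel Solvability Set}

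Let $(\beta_1,\beta_2,\beta_3)=(1,1,3)$ and consider the system in $\R^9$
\begin{equation}\label{nine}
\begin{cases}
\dot X_j=X_{j+3}+\beta_ju_j,\\
\dot X_{j+3}=3X_{j+3}+X_{j+6},\\
\dot X_{j+6}=-jX_{j+3}+3X_{j+6},
\end{cases}\qquad j=1,2,3.
\end{equation}
It consists of three integrators, each disturbed by an unstable oscillator.

\begin{theorem}\label{T1}
For system \eqref{nine}, the set $\cS$ is complete analytic. In particular, it is not a Borel set.
\end{theorem}

\begin{proof}
By Proposition \ref{upper}, it suffices to find a continuous map from trees to $\R^9$ that sends exactly the ill-founded trees into $\cS$.

\smallskip
{\it Step 1. A curve of initial states.} Here $Y=(X_1,X_2,X_3)$, and the costates are the solutions of
\[
\ddot p_j=\beta_j^2p_j-X_{j+3},\qquad\dot p_j(0)=-x_j .
\]
As $(x_{j+3},x_{j+6})$ varies, $X_{j+3}$ runs through the span of $e^{3t}\cos(\sqrt j\,t)$ and $e^{3t}\sin(\sqrt j\,t)$. Hence for each $\tau\in\R$ there is a unique $x(\tau)\in\R^9$, continuous in $\tau$, at which
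\[
p^*(t)=e^{3t}\big(\sin t,\ \sin(\sqrt2\,t-\pi\tau),\ -r(t)\big)
\]
is a costate. The costates at $x(\tau)$ are then
\[
p=p^*+2(c_1\cosh t,\ c_2\cosh t,\ c\cosh3t),\qquad c_1,c_2,c\in\R .
\]
Put
\[
w(t)=\big(\sin t,\ \sin(\sqrt2\,t-\pi\tau),\ c-r(t)\big),\qquad\delta_k=\|k\sqrt2-\tau\|+|c-r_k| ,
\]
so that $\delta_k/2\le|w(t_k)|\le\pi\delta_k$. We claim the following.

\smallskip
(a) If for some $c$ one has $\delta_k\le2e^{-10k}$ infinitely often, then $x(\tau)\in\cS$.

(b) If for every $c$ one has $\delta_k\ge e^{-k}$ for all large $k$, then $x(\tau)\notin\cS$.
\smallskip

For (a), take $c_1=c_2=0$. Since $3\pi<10$, we have $p(t_k)\to0$ along a subsequence. Moreover $|\xi(T)|^2=2\int_0^T\sum_j\beta_j\xi_jv_j\,dt\le3E_T$, so the difference \eqref{diff} is at least $-3|p(T)|^2$. Thus this extremal is weakly overtaking optimal.

For (b), take any costate; then $p=e^{3t}w+O(e^t)$. On $I_k$ we have $|w(t)|\ge|t-t_k|/2$ and $|\dot w|\le3$. Therefore $|w(t)|\ge|w(t_k)|/7\ge e^{-k}/14$ for large $k$, and $|p(t)|\ge e^{2t}$ for large $t$. The function $\xi=p/|p|^2$ satisfies $\ip p\xi=1$, $|\xi|\le e^{-2t}$ and $|\dot\xi|=|\dot p|/|p|^2=O(e^{-t})$. As $B_0$ is invertible, Lemma \ref{basic} gives (b).

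\smallskip
{\it Step 2. Coding a tree by $\tau$.} Add to $\cT$ all sequences of length one; this does not affect ill-foundedness. Fix a listing of all finite sequences in which each comes after its proper initial segments. It lists $\cT$ as $\sigma_0=\varnothing,\sigma_1,\sigma_2,\dots$. Let $D=14D_0$, where $D_0$ is given by Lemma \ref{Kron} for $\sqrt2,\sqrt3$.

Set $k_0=1$ and $K_0=U_0=[0,1]$. For $j\ge1$, let $\sigma_i$ be the parent of $\sigma_j$, write $U_i=[a,a+l]$, and put
\[
K_j=[a+4^{-j}l,\ a+2\cdot4^{-j}l].
\]
Let $k_j$ be the least integer with $k_j\ge e^{Dk_{j-1}}$ such that $r_{k_j}$ lies in the middle third of $K_j$ and $\|(k_j-k_{j-1})\sqrt2\|\le\frac12e^{-10k_{j-1}}$. Finally let $U_j=[r_{k_j}-e^{-10k_j},\,r_{k_j}+e^{-10k_j}]$.

Inductively $k_{j-1}\ge j$, so $K_j\subset[0,1]$ has length at least $e^{-12k_{j-1}}$. Lemma \ref{Kron} with $\varepsilon=e^{-14k_{j-1}}$ shows that $k_j$ exists, and we get
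\begin{equation}\label{kj}
k_j\le2e^{Dk_{j-1}},\qquad U_j\subset[r_{k_j}-e^{-k_j},\,r_{k_j}+e^{-k_j}]\subset K_j .
\end{equation}
Thus $\sigma_j\mapsto K_j$ is a scheme on $\cT$. Let $\varepsilon_j\in[-\frac12,\frac12]$ be congruent to $(k_j-k_{j-1})\sqrt2$ modulo $1$, and define $\tau=\sqrt2+\sum_{j\ge1}\varepsilon_j$. Then
\begin{equation}\label{tau}
\|k_j\sqrt2-\tau\|\le e^{-10k_j},\qquad j\ge0 .
\end{equation}
Each $k_j$ is a locally constant function of $\cT$ and the series converges uniformly, so $\tau$ is continuous in $\cT$.

\smallskip
{\it Step 3. Conclusion.} Suppose that $\cT$ has an infinite branch, and let $c$ belong to all $K_j$ along it. Then $c$ also belongs to all $U_j$ along it. By \eqref{tau} and (a), $x(\tau)\in\cS$.

Conversely, let $x(\tau)\in\cS$. By (b) there is $c$ with $\delta_k<e^{-k}$ for infinitely many $k$. For such a $k$, choose $j$ with $k_{j-1}^2\le k<k_j^2$. Recall that $\|h\sqrt2\|\ge1/(4|h|)$ for integers $h\ne0$. If $k\ne k_j$, then
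\[
\frac1{4k_j^2}\le\|(k-k_j)\sqrt2\|\le e^{-k_{j-1}^2}+e^{-10k_j},
\]
which contradicts \eqref{kj} when $j$ is large. Hence $|c-r_{k_j}|<e^{-k_j}$, and so $c\in K_j$, for infinitely many $j$. By \eqref{scheme}, $\cT$ is ill-founded.
\end{proof}

In this proof the tree is stored in the digits of the initial state. For integer initial states the problem itself has to compute, and this requires a different mechanism.

\section{A Third Order Differential Inequality}

Let $\cE_0$ be the set of functions $t\mapsto\ip a{e^{Mt}b}$, where $M$ is an integer matrix of any size and $a,b$ are integer vectors. Direct sums and Kronecker sums show that $\cE_0$ is a ring. It is closed under differentiation and contains $1$, $t$, $e^{\pm t}$, $\sin t$ and $\cos(\sqrt j\,t)$ for $j\in\N$. Let $\cE=\cE_0[\nu]$, where $\nu\in\N$ is a parameter.

{\it In this section, implied constants and the meaning of ``large $t$'' or ``large $k$'' may depend on $\nu$. Exponents, denoted by $c$, may change from line to line but never depend on $\nu$.}

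Let $\cR$ consist of the quotients $E_1/E_2$, considered for large $t$, with $E_1,E_2\in\cE$ and $|E_2|\ge e^{-ct}$ for large $t$. This is a ring closed under differentiation, and each of its elements is $O(e^{ct})$. If $f\in\cR$ and $f\ge\frac12$ for large $t$, then $1/f\in\cR$. Call $f\in\cR$ {\it slow} if $f$ and $\dot f$ are $O(t^c)$. We consider finite sums
\begin{equation}\label{Gam}
\Gamma(t)=\sum_i\gamma_i(t)e^{-b_i(t)}\cos a_i(t),\qquad\gamma_i,a_i,b_i\text{ slow},\quad b_i\ge0 .
\end{equation}
In general no linear system with constant coefficients generates $\Gamma$. Nevertheless, an operator with coefficients in $\cE$ can detect the size of $\Gamma(t_k)$. Let
\[
I_k^0=\{t:|t-t_k|\le e^{-2t_k}\}.
\]

\begin{proposition}\label{test}
Let $\Gamma$ be as in \eqref{Gam} and let $\kappa>0$. There is an operator $\cP y=\sum_{j=0}^3P_jy^{(j)}$ with $P_j\in\cE$ such that the following hold for every $\nu\in\N$.

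{\rm(i)} For each large $k$ with $|\Gamma(t_k)|\le\frac12$, there is a probability measure $\mu_k$ on $I_k$ such that
\[
\int\cP y\,d\mu_k=0\quad\forall y\in C^3(I_k),\qquad\int(t-t_k)^2d\mu_k=O(e^{-3t_k}).
\]

{\rm(ii)} There is a smooth function $y$ on a half-line, with $y^{(j)}=O(e^{-\kappa t})$ for $0\le j\le5$, such that $\cP y$ is bounded below and $\cP y\ge1$ outside the union of those $I_k^0$ for which $|\Gamma(t_k)|<6$.
\end{proposition}

\begin{proof}
We use the fast time $\phi(t)=e^{3t}/3$, with $d\phi=e^{3t}dt$ and $\partial=e^{-3t}\frac d{dt}$. On $I_k$, where $k$ is always large, write $N=e^{t_k}$ and $s=\phi(t)-\phi(t_k)$. The symbol $o(1)$ refers to $k\to\infty$ and is uniform in $t$.

\smallskip
{\it Step 1. $\Gamma(t_k)$ as an oscillatory integral.} For $b\ge0$ consider the symmetrized Poisson kernel
\[
\Phi(s;a,b)=\frac{1+b}2\Big[\frac1{(s-a)^2+(1+b)^2}+\frac1{(s+a)^2+(1+b)^2}\Big].
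\]
It is even in $s$, and $\int_\R\Phi e^{is}ds=\pi e^{-1-b}\cos a$. Both $\Phi$ and its first partial derivatives are $O\big((1+|a|+b)^3/(1+s^2)\big)$. Define
\[
R(t)=\sum_i\gamma_i(t)\Phi\big(e^{3t}\sin t;a_i(t),b_i(t)\big)\in\cR,\qquad
R_k(s)=\sum_i\gamma_i(t_k)\Phi\big(s;a_i(t_k),b_i(t_k)\big).
\]
On $I_k$ we have $|e^{3t}\sin t|\asymp|s|\asymp N^3|t-t_k|$, so $R$ and $R_k$ are $O(k^c/(1+s^2))$. Outside $I_k^0$ we have $|s|\ge N/2$. Hence
\begin{equation}\label{Rsmall}
\sup_{I_k}|R|+\int_{I_k}|R|\,d\phi=O(k^c),\qquad\sup_{I_k\setminus I_k^0}|R|+\int_{I_k\setminus I_k^0}|R|\,d\phi=o(1),
\end{equation}
and likewise $\int_{|s|\ge N/2}|R_k|ds=o(1)$. On $I_k^0$ we have $(-1)^ke^{3t}\sin t=s+O(N^{-1})$, and slow functions vary by $O(k^cN^{-2})$. Thus $R-R_k=O\big(k^cN^{-1}/(1+s^2)\big)$ there. Consequently,
\begin{equation}\label{G}
G_k:=\int_{I_k}Re^{i\phi}d\phi\qquad\text{satisfies}\qquad|G_k|=\frac\pi e|\Gamma(t_k)|+o(1).
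\end{equation}

\smallskip
{\it Step 2. A forced oscillator.} Let
\[
h=1+\frac{e^{5t}}{g^2}\in\cR,\qquad g=1+e^{4t}\sin^2t .
\]
On $I_k$ we have $h-1\asymp N^5\big(1+N^4(t-t_k)^2\big)^{-2}$. So $h\asymp N^5$ on $I_k^0$, $h=1+o(1)$ where $|t-t_k|\ge1$, and
\begin{equation}\label{mass}
\int_{I_k}h\,d\phi\asymp N^6,\qquad\int_{I_k}(t-t_k)^2h\,d\phi=O(N^3).
\end{equation}
From $\dot g=O(N^2g)$ and $\ddot g=O(N^4g)$ we obtain $\partial^2h=e^{-6t}(\ddot h-3\dot h)=O(N^{-2}h)$. Together with \eqref{Rsmall}, this gives
\[
\varrho:=\partial^2h+h+R\ge\tfrac12\qquad\text{for large }t,
\]
so $1/\varrho\in\cR$. On $I_k$ put
\[
\psi_k(t)=h(t)+\int_{t_k-\pi/2}^t\sin\big(\phi(t)-\phi(t')\big)R(t')\,d\phi(t').
\]
Then $(\partial^2+1)\psi_k=\varrho$. By \eqref{Rsmall}, for a suitable constant $\vartheta_k$,
\begin{equation}\label{psi}
\psi_k-h=\begin{cases}
o(1)&\text{to the left of }I_k^0,\\
|G_k|\cos(\phi-\vartheta_k)+o(1)&\text{to the right of }I_k^0,\\
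O(k^c)&\text{on all of }I_k .
\end{cases}
\end{equation}

\smallskip
{\it Step 3. The operator.} Let
\[
Lz=(\partial^2+1)\big(\varrho^{-1}\partial z\big).
\]
Its coefficients are in $\cR$, and its leading coefficient is positive for large $t$. Let $z\in C^3(I_k)$ be real, with $z=\dot z=\ddot z=0$ at the left endpoint, and put $f=Lz$. We claim that $z=\dot z=\ddot z=0$ at the right endpoint if and only if
\begin{equation}\label{mom}
\int_{I_k}fe^{i\phi}d\phi=0,\qquad\int_{I_k}f\psi_k\,d\phi=0 .
\end{equation}
Indeed, with $w=\varrho^{-1}\partial z$ we have $fe^{i\phi}=\partial[(\partial w-iw)e^{i\phi}]$. So the first condition says that $w=\partial w=0$, that is $\dot z=\ddot z=0$, at the right endpoint. When it holds, integration by parts gives $\int_{I_k}f\psi_k\,d\phi=\int_{I_k}w\varrho\,d\phi=z(t_k+\frac\pi2)$. This proves the claim.

Let $\Delta\in\cE$ be a common denominator of the coefficients of $L$, with $|\Delta|\ge e^{-ct}$ for large $t$. For a positive integer $l$ to be chosen, define
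\begin{equation}\label{P}
\cP y=L\big(e^{lt}\Delta^4(\cos t)^3\,y\big).
\end{equation}
The derivatives of $\Delta^4$ up to order three are divisible by $\Delta$ in $\cE$, so $\cP$ has coefficients in $\cE$.

\smallskip
{\it Step 4. Proof of} (i). If $|\Gamma(t_k)|\le\frac12$, then $|G_k|\le0.6$ by \eqref{G}. Since $h\ge1$ everywhere and $h\asymp N^5$ on $I_k^0$, \eqref{psi} gives $h/3\le\psi_k\le2h$ on $I_k$. Let $\mu_k$ be the normalization of $\psi_k\,d\phi$. The moment bound follows from \eqref{mass}. The argument of $L$ in \eqref{P} vanishes together with two derivatives at both endpoints of $I_k$. Hence $\int\cP y\,d\mu_k=0$ by \eqref{mom}.

\smallskip
{\it Step 5. Proof of} (ii). We first construct $f=\cP y$ on each $I_k$. Fix a smooth $\chi\ge0$ with compact support in $(0,8)$ such that
\[
\int\chi\,ds=1,\qquad\int\chi e^{is}ds=\int\chi e^{2is}ds=0 ;
\]
a suitable mollification of $\frac1{2\pi}{\bf1}_{[0,2\pi]}$ will do. Let
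\[
\chi_-(t)=\chi\big(\phi(t)-\phi(t_k-\tfrac\pi2)\big),\qquad\chi_+(t)=\chi\big(\phi(t_k+\tfrac\pi2)-\phi(t)\big).
\]
These are supported in the interior of $I_k$, near its left and right endpoints respectively. The number $m_k=\int_{I_k}e^{i\phi}d\phi$ satisfies $|m_k|\le2$. Therefore
\[
f_0=1+\chi_-\big[4-2\operatorname{Re}(\overline{m_k}\,e^{i\phi})\big]
\]
satisfies $f_0\ge1$ and $\int f_0e^{i\phi}d\phi=0$. By \eqref{mass} and \eqref{psi}, $\int f_0\psi_k\,d\phi\asymp N^6$. We cancel the last integral by a second function $f_1$ with $\int f_1e^{i\phi}d\phi=0$.

If $|\Gamma(t_k)|\ge6$, then $|G_k|\ge6.9$, and we take
\[
f_1=\chi_-\big[1+\cos(\phi-\vartheta_k)\big]+\chi_+\big[1-\cos(\phi-\vartheta_k)\big]\ge0 .
\]
The two terms contribute $\pm e^{i\vartheta_k}/2$ to $\int f_1e^{i\phi}d\phi$, and \eqref{psi} gives
\[
\int f_1\psi_k\,d\phi=2-\tfrac12|G_k|+o(1)\le-1 .
\]
If $|\Gamma(t_k)|<6$, we take $f_1=-({\bf1}_{[-N/2,N/2]}*\chi)(s)$. It is supported in $I_k^0$, takes values in $[-1,0]$, and satisfies $\int f_1e^{i\phi}d\phi=0$ and $-\int f_1\psi_k\,d\phi\asymp N^6$.

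In either case there is $\lambda_k>0$ such that $f=f_0+\lambda_kf_1$ satisfies \eqref{mom}. In the first case $\lambda_k=O(N^6)$, and in the second $\lambda_k=O(1)$. Since $f=1$ near the endpoints of every $I_k$, we obtain a smooth function $f$ on a half-line $[t_{k_0}-\frac\pi2,\infty)$. It has the lower bounds required of $\cP y$, and $f^{(j)}=O(e^{(6+3j)t})$.

Solve $Lz=f$ with zero Cauchy data at $t_{k_0}-\frac\pi2$. By Step 3, $z=\dot z=\ddot z=0$ at every zero of $\cos t$ on the half-line. On $I_k$,
\[
w(t)=\int_{t_k-\pi/2}^t\sin\big(\phi(t)-\phi(t')\big)f(t')\,d\phi(t'),\qquad z(t)=\int_{t_k-\pi/2}^t\varrho w\,d\phi .
\]
As $\varrho\in\cR$, we get $z^{(j)}=O(e^{ct})$ for $j\le8$. By Taylor's formula with integral remainder, $z/(\cos t)^3$ is smooth, and its derivatives up to order five are $O(e^{ct})$. The same is true of $\Delta^{-4}z/(\cos t)^3$, with an exponent $c$ that depends on neither $\nu$ nor $l$. Choose $l\ge c+\kappa$. Then $y=e^{-lt}\Delta^{-4}z/(\cos t)^3$ has the required decay, and $\cP y=f$.
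\end{proof}

\section{Undecidability of the Existence Problem}

Let $W_\nu$, $\nu\in\N$, be the standard numbering of the r.e.\ subsets of $\N^2$. We apply Matiyasevich's single-fold representation theorem (\cite{Ma}; see also \cite{CCFO}) to the r.e.\ set $\{(\nu,a,b):(a,b)\in W_\nu\}$. It provides $d\ge5$ and a polynomial $F$ with integer coefficients such that the system
\begin{equation}\label{Mat}
F(\zeta_1,\dots,\zeta_d)=0,\qquad\zeta_d=2^{\zeta_{d-1}},\qquad(\zeta_1,\zeta_2,\zeta_3)=(\nu,a,b)
\end{equation}
has exactly one solution $\zeta\in\N^d$ if $(a,b)\in W_\nu$, and none otherwise.

Let $\omega_1,\dots,\omega_{d+2}$ be square roots of distinct primes other than $3$, and set
\[
\theta_j(t)=\frac{t\cos^2\omega_jt}{1+t\sin^2\omega_jt}\in[0,t],\qquad\theta=(\theta_1,\dots,\theta_{d+2}),\qquad\alpha=\theta_{d+1},\quad\ell=\theta_{d+2}.
\]
The last two variables will stand for $\pi$ and $\ln2$. For a positive integer $D$, define
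\begin{align*}
\Xi&=(\theta_1-\nu)^2+F(\theta_1,\dots,\theta_d)^2+(\theta_de^{-\ell\theta_{d-1}}-1)^2\\
&\qquad+(1+\cos\alpha)+(2e^{-\ell}-1)^2+\sum_{j=1}^d\big(1-\cos(2\alpha\theta_j)\big),\\
\Gamma_\nu&=(2+|\theta|^2)^D\,\Xi+(\alpha-3)^2+(\theta_3r-\theta_2)^2+te^{-|\theta|^2}.
\end{align*}
All the summands are nonnegative. Since $\nu,t,r,\theta_j$ are slow, expanding the squares shows that $\Gamma_\nu$ has the form \eqref{Gam}.

\begin{lemma}\label{dioph}
There are $D$ and $b_*\ge1$ such that the following hold for all $\nu\in\N$.

{\rm(i)} To each $k$ with $\Gamma_\nu(t_k)<6$ one can attach a pair $(a,b)\in W_\nu$ with $|br_k-a|\le3$ and $b\le t_k+1$, in such a way that each pair is attached to only finitely many $k$.

{\rm(ii)} If $(a,b)\in W_\nu$, $a\le b$ and $b\ge b_*$, then there is an integer $k$ such that
\begin{equation}\label{hit}
k\ge b,\qquad\Gamma_\nu(t_k)<\tfrac12,\qquad|br_k-a|<1 .
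\end{equation}
\end{lemma}

\begin{proof}
(i) Evaluate everything at $t_k$ and put $H=(2+|\theta|^2)^{1/2}\ge\sqrt2$. Each summand of $\Xi$ is less than $6H^{-2D}$, and $|\alpha-3|<\sqrt6$. For large $D$ it follows that
\[
\alpha=\pi+O(H^{-D}),\qquad\ell=\ln2+O(H^{-D}),\qquad\theta_j=\zeta_j+O(H^{1-D})\quad(j\le d)
\]
for some $\zeta\in\N^d$. Here and in the next display, the implied constants depend only on $F$. Next,
\[
\zeta_1-\nu=O(H^{1-D}),\quad F(\zeta)=O(H^{\deg F-D}),\quad2^{\zeta_{d-1}}=\theta_d\big(1+O(H^{1-D})\big)=\zeta_d+O(H^{2-D}).
\]
Fix $D$ so large that all these errors are less than $\frac14$. Then $\zeta$ solves \eqref{Mat} with $(a,b)=(\zeta_2,\zeta_3)$, and we attach this pair to $k$. We have $|br_k-a|\le\sqrt6+\frac12<3$ and $b\le\theta_3+1\le t_k+1$. The pair determines $\zeta$, and therefore bounds $|\theta|$. Since $t_k<6e^{|\theta|^2}$, it also bounds $k$.

(ii) Let $\zeta$ solve \eqref{Mat}, and now put $\theta^*=(\zeta,\pi,\ln2)$ and $H=|\theta^*|\ge\max(\nu,b)$. Regard the sum of the first three terms of $\Gamma_\nu$ as a function of $(\theta,r)\in[0,\infty)^{d+2}\times\R$. At $(\theta^*,a/b)$ it equals $(\pi-3)^2<0.03$. Within distance $1$ of this point its gradient is $O(H^{c_1})$. The exponent $c_1\ge0$ and all constants in this part depend only on $F$, $D$ and the $\omega_j$.

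Choose $\beta_j$ with $\cot^2\beta_j=\theta_j^*$, and $\beta_0$ with $\cos\beta_0=a/b$. Apply Lemma \ref{Kron} to $\sqrt3,\omega_1,\dots,\omega_{d+2}$ and $\beta_0,\dots,\beta_{d+2}$, with $\varepsilon=H^{-c_1-3}$ and the interval $[\varepsilon^{-D_0},2\varepsilon^{-D_0}]$. The resulting $k$ satisfies $k\ge b$, $1/t_k\le\varepsilon$ and $|r_k-a/b|\le\varepsilon$. Since
\[
\theta_j(t)=\frac{\cos^2\omega_jt}{t^{-1}+\sin^2\omega_jt},\qquad\sin^2\beta_j\ge\frac1{1+H},
\]
we have $\theta(t_k)=\theta^*+O(H^2\varepsilon)$. Thus, for large $H$,
\[
\Gamma_\nu(t_k)\le0.03+O(H^{-1})+2\pi H^{(c_1+3)D_0}e^{-(H-1)^2}<\tfrac12 .
\]
As $H\ge b$, it suffices to take $b_*$ large.
\end{proof}

Next we observe that any vector with entries in $\cE$ is a costate.

\begin{lemma}\label{real}
Let $[A_0,B_0]$ be a controllable integer pair with $n_0$ states, and let $p^*\in\cE^{n_0}$. There are integer matrices $A_1,A_2$ and a polynomial map $\nu\mapsto x(\nu)$ with integer coefficients such that, for every $\nu$, $p^*$ is the costate of an extremal of \eqref{split} at $x(\nu)$.
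\end{lemma}

\begin{proof}
Put $Y^*=-\dot p^*-A_0^\top p^*$. The entries of $\dot Y^*-A_0Y^*+B_0B_0^\top p^*$ belong to $\cE$. By taking direct sums, we can write this vector as $A_1e^{A_2t}Z_0(\nu)$, where $A_1,A_2$ are integer matrices and $Z_0$ is a polynomial map with integer coefficients. Take $x(\nu)=(Y^*(0),Z_0(\nu))$.
\end{proof}

From now on, $A_0$ is the $5\times5$ companion matrix of $(\lambda+1)^5$ and $B_0=(0,0,0,0,1)^\top$. The solutions of $\dot\xi=A_0\xi+B_0v$ are
\begin{equation}\label{jet}
\xi=(y,\dot y,\dots,y^{(4)}),\qquad v=\big(\tfrac d{dt}+1\big)^5y,\qquad y\in H^5_{loc}.
\end{equation}
Fix $\kappa$ larger than the operator norm of the matrix \eqref{Ham}. Let $\cP$ be given by Proposition \ref{test} for $\Gamma_\nu$ and $\kappa$, and put
\[
p^*=(P_0,P_1,P_2,P_3,0),\qquad\text{so that}\qquad\ip{p^*}\xi=\cP y,\quad B_0^\top p^*=0 .
\]

\begin{theorem}\label{T2}
There are $n$, $A\in\Z^{n\times n}$ and $B\in\Z^{n\times1}$ such that $\cS\cap\Z^n$ and $\cS_0\cap\Z^n$ are both $\Pi^0_2$-hard.
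\end{theorem}

\begin{proof}
Apply Lemma \ref{real} to $p^*$. The extremal with costate $p^*$ is $\bar u=0$. It is $\Pi^0_2$-complete to decide whether a given r.e.\ set $V\subset\N$ is infinite \cite{Ro}. From an index of $V$ we compute $\nu$ with $W_\nu=\{0\}\times V$.

Let $V$ be infinite. By Lemma \ref{dioph}(ii), $\Gamma_\nu(t_k)<\frac12$ for infinitely many $k$. For large such $k$ and any $v\in\sU_{loc}$, \eqref{diff} and Proposition \ref{test}(i) give
\[
\int\big[J_T(x(\nu);v)-J_T(x(\nu);0)\big]d\mu_k(T)=\int E_T\,d\mu_k(T)\ge0 .
\]
So the bracket is nonnegative for some $T\in I_k$. Hence $\bar u=0$ is weakly overtaking optimal over both classes.

Let $V$ be finite. By Lemma \ref{dioph}(i), $\Gamma_\nu(t_k)\ge6$ for all large $k$. Take $y$ from Proposition \ref{test}(ii) and define $\xi,v$ by \eqref{jet}; both are square integrable. Every costate at $x(\nu)$ has the form $p=p^*+o(e^{\kappa t})$, so
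\begin{equation}\label{pair}
\ip p\xi=\cP y+o(1).
\end{equation}
Since $\cP y\ge1$ for large $t$, Lemma \ref{basic} shows that $x(\nu)$ belongs to neither $\cS$ nor $\cS_0$.
\end{proof}

Let $Y^*$ be as in the proof of Lemma \ref{real}. In the variable $\widetilde Y=Y-Y^*$, and after dropping terms that do not depend on the control, the above problem has state equation $\dot{\widetilde Y}=A_0\widetilde Y+B_0u$ and running cost rate $|\widetilde Y|^2+|u|^2+2\ip q{\widetilde Y}$ with $q=Y^*$. This is the reduced form studied in \cite[Sections 4--5]{HYZ}. Thus existence over $\sU_0$ is undecidable already for one stable controllable system with five states and one input, when $q$ is an exponential polynomial.

A second input lets us use the freedom in the initial costate, as in Section 3.

\begin{theorem}\label{T3}
There are $n$, $A\in\Z^{n\times n}$ and $B\in\Z^{n\times2}$ such that $\cS\cap\Z^n$ is $\Sigma^1_1$-complete.
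\end{theorem}

\begin{proof}
By Proposition \ref{upper}, only hardness has to be shown.

\smallskip
{\it Step 1. The system.} Apply Lemma \ref{real} to the direct sum of the scalar pair $[0,1]$ and $[A_0,B_0]$, with the costate $(-e^tr(t),p^*)$. The homogeneous Hamiltonian system decouples. Hence every costate at $x(\nu)$ has the form $(p_0,p)$ with
\begin{equation}\label{p0}
p_0(t)=e^t\big(c-r(t)\big)+ce^{-t},\qquad p=p^*+o(e^{\kappa t}),
\end{equation}
and every $c\in\R$ occurs together with $p=p^*$. The variations of the state and of the control are $(y_0,\xi)$ and $(\dot y_0,v)$, with $\xi,v$ as in \eqref{jet}. We claim the following.

\smallskip
(a) If for some $c$ there are infinitely many $k$ with $\Gamma_\nu(t_k)<\frac12$ and $|c-r_k|\le e^{-10k}$, then $x(\nu)\in\cS$.

(b) If for every $c$ there are only finitely many $k$ with $\Gamma_\nu(t_k)<6$ and $|c-r_k|\le e^{-k}$, then $x(\nu)\notin\cS$.
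\smallskip

For (a), take the extremal with this $c$ and $p=p^*$. Since $y_0(T)^2\le E_T$, the difference \eqref{diff} is at least $-p_0(T)^2-2\cP y(T)$. For large $k$ as in (a), its $\mu_k$-average is therefore at least $-\int p_0^2\,d\mu_k$. With $N=e^{t_k}$, Proposition \ref{test}(i) gives
\[
\int p_0^2\,d\mu_k=O\big(N^2e^{-20k}+N^2N^{-3}+N^{-2}\big)\to0 .
\]
So this extremal is weakly overtaking optimal.

For (b), take any costate \eqref{p0}, and take $y$ from Proposition \ref{test}(ii). For each large $k$ with $\Gamma_\nu(t_k)<6$ we have $|c-r_k|>e^{-k}\ge N^{-1/3}$. On $|t-t_k|\le N^{-1/2}$, the function $p_0$ then has the sign of $c-r_k$, and $|p_0|\ge N^{2/3}/2$. On these $I_k$ put
\[
y_0(t)=\operatorname{sgn}(c-r_k)\big(N^{-1/2}-|t-t_k|\big)^+,
\]
and put $y_0=0$ elsewhere. Each such $I_k$ contributes $O(N^{-1/2})$ to $\int(y_0^2+\dot y_0^2)dt$, so this integral is finite. Moreover, $p_0y_0\ge0$ everywhere, and $p_0y_0\ge N^{1/6}/4$ on the corresponding $I_k^0$. For large $t$ we have $\cP y\ge1$ outside these $I_k^0$, and $\cP y$ is bounded below on them. By \eqref{pair},
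\[
\liminf_{t\to\infty}\big(p_0y_0+\ip p\xi\big)\ge1 ,
\]
and Lemma \ref{basic} gives (b).

\smallskip
{\it Step 2. Coding a tree by $\nu$.} Put $K(a,b)=[\frac{a-4}b,\frac{a+4}b]$, and call $(a,b)\in\N^2$ {\it admissible} if $b\ge b_*$ and $K(a,b)\subset[0,1]$. Given a nonempty open interval $U\subset[0,1]$ with rational endpoints, one can compute an infinite sequence of admissible pairs whose intervals are pairwise disjoint subsets of $U$.

Let $\cT_i$ be the trees from Section 2. The following algorithm has inputs $i$ and $\nu$. It assigns a fixed admissible pair to the root of $\cT_i$. Whenever a node $\sigma$ receives a pair $(a,b)$, it outputs this pair and starts a search for an integer $k=k_\sigma$ satisfying \eqref{hit}. This is possible because strict inequalities between computable reals are semi-decidable. If the search succeeds, then $r_k$ is an interior point of $K(a,b)$, and the algorithm computes a nonempty rational open interval
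\[
U_\sigma\subset K(a,b)\cap[r_k-e^{-10k},\,r_k+e^{-10k}].
\]
It then assigns the $j$-th pair of the sequence for $U_\sigma$ to the child $(\sigma,j)$, whenever this child is in $\cT_i$. All these tasks are run in parallel.

By the recursion theorem with a parameter \cite[Chapter 11]{Ro}, there is a computable function $\nu(i)$ such that $W_{\nu(i)}$ is exactly the output for the inputs $i$ and $\nu(i)$. Let $\nu=\nu(i)$. Every assigned pair belongs to $W_\nu$, so every search succeeds by Lemma \ref{dioph}(ii). Thus all nodes receive pairs, their intervals $K_\sigma$ form a scheme on $\cT_i$, and $W_\nu$ is the set of these pairs.

\smallskip
{\it Step 3. Conclusion.} Suppose that $\cT_i$ has an infinite branch, and let $c$ belong to all $K_\sigma$ along it. Then $c$ belongs to all $U_\sigma$ along it. The denominators $b$ increase strictly along the branch, so $k_\sigma\to\infty$. By (a), $x(\nu)\in\cS$.

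Conversely, let $x(\nu)\in\cS$. By (b), there are $c$ and infinitely many $k$ with $\Gamma_\nu(t_k)<6$ and $|c-r_k|\le e^{-k}$. For large such $k$, the pair attached to $k$ in Lemma \ref{dioph}(i) satisfies
\[
|bc-a|\le3+(t_k+1)e^{-k}\le4 ,
\]
and infinitely many different pairs occur. So $c$ lies in infinitely many $K_\sigma$, and $\cT_i$ is ill-founded by \eqref{scheme}. Hence $i\mapsto x(\nu(i))$ is the required reduction.
\end{proof}

Call a control {\it computable} if it has a computable code in the sense of the proof of Proposition \ref{upper}.

\begin{corollary}
For the system of Theorem \ref{T3}, there is $x\in\Z^n$ at which weakly overtaking optimal controls over $\sU_{loc}$ exist, but none of them is computable.
\end{corollary}

\begin{proof}
Since \eqref{arith} is arithmetical, so is the set of $x\in\Z^n$ that have a computable weakly overtaking optimal control. This set is contained in $\cS\cap\Z^n$, which is not arithmetical.
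\end{proof}

By Lemma \ref{basic}, these controls are exponential polynomials with algebraic exponents. What cannot be computed is the initial costate.

\section{Concluding Remarks}

For LQ problems with constant coefficients and identity weights, weak overtaking optimality singles out the Riccati feedback when the system is stabilizable. Without stabilizability, the existence problem over $\sU_{loc}$ attains both upper bounds of Proposition \ref{upper}. Over either control class, no effective list of verifiable sufficient conditions can cover all cases of existence, or all cases of non-existence. This applies in particular to any effective extension of the non-existence conditions in \cite[Theorem 5.1]{HYZ}.

Our results concern the weak criterion only; we make no claim about overtaking optimality, where $\liminf$ is replaced by $\limsup$. Over $\sU_0$ we have proved hardness but no matching upper bound. The controllable subspaces in Theorems \ref{T2} and \ref{T3} have dimensions five and six, whereas the uncontrollable parts are large and we have not estimated their size. We do not know the least dimension in which existence is undecidable, nor whether $\Sigma^1_1$-completeness can occur with a single input.

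\begin{thebibliography}{99}

\bibitem{AL} Z.~Artstein and A.~Leizarowitz, {\it Tracking periodic signals with the overtaking criterion}, IEEE Trans. Automat. Control, 30 (1985), 1123--1126.

\bibitem{Be} A.~O.~Belyakov, {\it On a sufficient condition for infinite horizon optimal control problems}, arXiv:1909.07379.

\bibitem{BA} S.~Bernhard and J.~Adamy, {\it Optimal output regulation for square, over-actuated and under-actuated linear systems}, arXiv:1810.12231.

\bibitem{Br} W.~A.~Brock, {\it On existence of weakly maximal programmes in a multi-sector economy}, Rev. Econom. Stud., 37 (1970), 275--280.

\bibitem{CCFO} D.~Cantone, A.~Casagrande, F.~Fabris, and E.~G.~Omodeo, {\it The quest for Diophantine finite-fold-ness}, Le Matematiche, 76 (2021), 133--160.

\bibitem{CHL} D.~A.~Carlson, A.~B.~Haurie, and A.~Leizarowitz, {\sl Infinite Horizon Optimal Control: Deterministic and Stochastic Systems}, Springer, 1991.

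\bibitem{COW} V.~Chonev, J.~Ouaknine, and J.~Worrell, {\it On recurrent reachability for continuous linear dynamical systems}, arXiv:1507.03632.

\bibitem{DP} M.~Dantam and A.~Pouly, {\it On the decidability of reachability in continuous time linear time-invariant systems}, arXiv:2006.09132.

\bibitem{F} N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell, {\it On the decidability of reachability in linear time-invariant systems}, arXiv:1802.06575.

\bibitem{Ha} H.~Halkin, {\it Necessary conditions for optimal control problems with infinite horizons}, Econometrica, 42 (1974), 267--272.

\bibitem{Har} D.~Harel, {\it Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness}, J. ACM, 33 (1986), 224--248.

\bibitem{HYZ} J.~Huang, J.~Yong, and H.~Zhou, {\it Infinite horizon linear quadratic overtaking optimal control problems}, arXiv:2008.09789.

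\bibitem{Ke} A.~S.~Kechris, {\sl Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{Kh} D.~Khlopin, {\it On transversality condition for overtaking optimality in infinite horizon control problem}, arXiv:1704.03053.

\bibitem{KN} L.~Kuipers and H.~Niederreiter, {\sl Uniform Distribution of Sequences}, Wiley, 1974.

\bibitem{La} M.~Laczkovich, {\it The removal of $\pi$ from some undecidable problems involving elementary functions}, Proc. Amer. Math. Soc., 131 (2003), 2235--2240.

\bibitem{Le} A.~Leizarowitz, {\it Tracking nonperiodic trajectories with the overtaking criterion}, Appl. Math. Optim., 14 (1986), 155--171.

\bibitem{Lo} J.~L\"ofberg, {\it The global asymptotic stability problem for linear MPC is undecidable}, arXiv:2609.09930.

\bibitem{Ma} Yu.~V.~Matiyasevich, {\it Existence of noneffectivizable estimates in the theory of exponential Diophantine equations}, Zap. Nauchn. Sem. LOMI, 40 (1974), 77--93; English translation: J. Soviet Math., 8 (1977), 299--311.

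\bibitem{Ri} D.~Richardson, {\it Some undecidable problems involving elementary functions of a real variable}, J. Symbolic Logic, 33 (1968), 514--520.

\bibitem{Ro} H.~Rogers, Jr., {\sl Theory of Recursive Functions and Effective Computability}, McGraw-Hill, 1967.

\bibitem{TR} H.~Tan and W.~J.~Rugh, {\it On overtaking optimal tracking for linear systems}, Systems Control Lett., 33 (1998), 63--72.

\bibitem{W} C.~C.~von Weizs\"acker, {\it Existence of optimal programs of accumulation for an infinite time horizon}, Rev. Econom. Stud., 32 (1965), 85--104.

\end{thebibliography}

\end{document}
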